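# Unconditional Lower Bounds for Marginalising Changepoints Differentiably

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim, Che, Lee and Yang gave a differentiable $O(mn)$-time algorithm for marginalising the changepoints of a time series with $n$ steps and $m$ segments. We prove that this cost is optimal for the Gaussian model of their experiments, although its input has only $O(n)$ numbers. Every exact program built from arbitrary smooth primitives of bounded arity needs $\Omega(m(n-m))$ operations. The bound uses no complexity assumption, and for almost every data set it survives unlimited preprocessing. If arithmetic is free, the optimal number of calls to $\exp$ and $\log$ is exactly $(m-1)(n-m)+1$. We also determine the cost of marginalising more variables. For $m\ge3$, integrating out the segment means raises it to $\Theta(m(n-m)^2)$. Integrating out a scalar linear-Gaussian state raises it to $\Theta(n^{m-1})$ for fixed $m\ge3$, so that enumerating the changepoints becomes optimal.

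## 1 Introduction

Gradient-based inference for a changepoint model evaluates the likelihood, summed over all positions of the changepoints, at every step. Lim et al. (2020) showed that a differentiable dynamic program computes this sum in $O(mn)$ time, and used it inside Hamiltonian Monte Carlo (HMC). For state-space models they summed over the changepoints exactly, but treated the latent states by a variational bound.

In this paper, we ask whether the algorithm can be made faster, and whether it can be made to marginalise more. If the emission probabilities form an arbitrary $m\times n$ table, reading the table already takes about $mn$ steps. In applications, however, the table is determined by $n$ data points and $O(m)$ parameters. HMC also keeps the data fixed, so they can be preprocessed, after which a query has only $O(m)$ inputs. Counting inputs therefore says little.

We answer both questions for exact differentiable algorithms. An algorithm may use any smooth functions of boundedly many variables as unit-cost primitives, together with real constants, branches and loops. For Gaussian models with $n>m\ge3$, the costs are as follows.

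| Marginalised variables | Lower bound | Upper bound |
|---|---|---|
| Changepoints | $\Omega(m(n-m))$ | $O(m(n-m))$ |
| Changepoints and segment means | $\Omega(m(n-m)^2)$ | $O(m(n-m)^2)$ |
| Changepoints and a latent state | $\binom{n-1}{m-1}/m^{O(1)}$ | $O\big(m\binom{n-1}{m-1}+mn^2\big)$ |

We know of no earlier unconditional superlinear lower bound for any of these problems.

The main idea is that an algorithm for one prior on the changepoints is constrained by a whole family of other priors. By the chain rule, the derivatives of a short program satisfy polynomial equations. The likelihood ratios in the algorithm of Lim et al. are algebraically independent, so these equations persist when each ratio is rescaled separately. Such rescaling amounts to changing the prior. The derivatives then have too many degrees of freedom to satisfy the equations.

We prove the main bound in §2 and treat further latent variables in §3. In §4, we examine the roles of smoothness and exactness, and give a conditional bound for approximation. Earlier work is discussed in §5.

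## 2 Marginalisation Lower Bound

Let $n>m\ge2$ and $D\triangleq(m-1)(n-m)$. We use the following notation.

- $x_{1:n}\in\mathbb R^n$: the data.
- $\mu_{1:m}\in\mathbb R^m$ and $\lambda_{1:m}\in\mathbb R_+^m$: the means and precisions of the segments.
- $\mathcal T$: the set of integer sequences $0=\tau_0<\tau_1<\dots<\tau_m=n$.
- $I_j$: the index $i$ with $\tau_{i-1}<j\le\tau_i$. Segment $i$ has length $n_i\triangleq\tau_i-\tau_{i-1}$.
- $P(\tau)\propto\prod_{i=1}^{m-1}w_{\tau_i}$: the prior, for positive weights $w$.

Writing $\mathcal N$ for the normal density with given mean and variance, put
$$q_\tau\triangleq\log P(\tau)+\sum_{j=1}^n\log\mathcal N(x_j\mid\mu_{I_j},1/\lambda_{I_j}),\qquad L\triangleq\sum_{\tau\in\mathcal T}e^{q_\tau},\qquad \ell\triangleq\log L .$$
In this section $w$ and $\lambda$ are arbitrary but fixed, which only makes the computation easier. For now, $x$ and $\mu$ are both inputs. Preprocessing of $x$ is treated in §2.1.

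Fix an arity $k\ge2$. A *primitive* is a $C^\infty$ real function of at most $k$ variables with an open domain. A *circuit* is a sequence of gates, each applying a primitive to inputs, real constants or earlier gates. Some gates are outputs, and the *size* is the number of gates. A circuit *computes $f$ locally* if it is defined and equals $f$ on some non-empty open set. Lower bounds on size for $\ell$ also hold for $L$, since a logarithm can be absorbed into the last primitive.

This notion covers programs with branches and loops. Such a program has countably many execution traces, and each is a circuit. The set on which a given trace agrees with a continuous $f$ is a countable union of closed sets. If the program is correct on a ball, Baire's theorem shows that one of the traces it takes on that ball computes $f$ locally.

Let $J^rf(u)$ be the vector of all partial derivatives of $f$ at $u$ of orders $1,\dots,r$. A primitive has at most
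$$c_r\triangleq\binom{k+r}{k}-1$$
such derivatives. The *dimension* of a set of vectors is the largest number of coordinates that satisfy no non-zero polynomial equation on the set. We use three standard facts about it:

- Taking the closure does not change the dimension.
- The image of a polynomial map on $\mathbb R^p$ has dimension at most $p$.
- The image of a smooth map has dimension at least the rank of its Jacobian at any point.

**Proposition 1.** *If $f$ is the output of a circuit of size $s$, then all vectors $J^rf(u)$ lie in the image of one polynomial map on $\mathbb R^{c_rs}$.*

*Proof.* Regard the derivatives of orders $1,\dots,r$ of each gate's primitive, at that gate's arguments, as variables. Inputs and constants have constant derivatives. By the chain rule and induction, every derivative of order $1,\dots,r$ of a gate's value is a polynomial in these variables. The polynomial depends only on the wiring. ∎

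Let $U$ be a connected open subset of a Euclidean space. Call a function on $U$ *admissible* if it is analytic and its first partial derivatives are rational functions. The next statement is a classical fact of differential algebra.

**Proposition 2.** *Let $h_1,\dots,h_p$ be admissible, with $e^{h_a-h_b}$ not rational for $a\ne b$. Let $V$ be a vector space of quotients of analytic functions on $U$, closed under differentiation and under multiplication by rational functions. If $\sum_aR_ae^{h_a}\in V$ for non-zero rational functions $R_a$, then every $e^{h_a}$ lies in $V$. In particular, no such sum is zero.*

*Proof.* We use induction on $p$, the case $p=1$ being clear. Fix $a$ and choose $b\neq a$. The ratio of the $a$-th and $b$-th terms is not constant. Hence their logarithmic derivatives differ for some partial derivative $\partial$. The operator $\partial-(\partial R_b/R_b+\partial h_b)$ preserves $V$, removes the $b$-th term, and multiplies every other term by a rational function. For the $a$-th term this factor is non-zero, so $e^{h_a}\in V$ by induction. For the last claim, take $V=\{0\}$. ∎

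Call admissible functions $g=(g_1,\dots,g_p)$ *independent* if $e^{\langle\kappa,g\rangle}$ is not rational for any non-zero $\kappa\in\mathbb Z^p$. A *coding* of a finite family of functions $(q_\tau)$ is a representation
$$q_\tau=q_*+\langle\kappa_\tau,g\rangle,\qquad\kappa_\tau\in\mathbb Z^p,$$
with $q_*$ admissible and $g$ independent. For $\theta\in\mathbb R^p$, define
$$\ell_\theta\triangleq\log\sum_\tau e^{q_\tau+\langle\kappa_\tau,\theta\rangle},\qquad\pi_\tau\triangleq e^{q_\tau+\langle\kappa_\tau,\theta\rangle-\ell_\theta}.$$
Thus $\ell_0=\ell$, the vector $\theta$ tilts the prior, and $\pi$ is the resulting posterior. The Jacobian of $\theta\mapsto\mathbb E_\pi[\kappa_\tau]$ is the covariance matrix of $\kappa_\tau$. Since $\pi$ has full support,
$$\operatorname{rank}\ \partial_\theta\,\mathbb E_\pi[\kappa_\tau]=\text{the dimension of the affine hull of the }\kappa_\tau.\tag{1}$$

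The following theorem transfers equations from one prior to all its tilts.

**Theorem 3.** *Consider any family with a coding. If a polynomial $H$ satisfies $H(J^r\ell(u))=0$ on a non-empty open subset of $U$, then $H(J^r\ell_\theta(u))=0$ for all $u\in U$ and all $\theta$. Consequently, if a circuit of size $s$ computes $\ell$ locally, the set of all $J^r\ell_\theta(u)$ has dimension at most $c_rs$.*

*Proof.* We have $\partial\ell_\theta=\sum_\tau\pi_\tau\partial q_\tau$ and $\partial\pi_\tau=\pi_\tau(\partial q_\tau-\partial\ell_\theta)$. So each entry of $J^r\ell_\theta$ is a fixed polynomial in the $\pi_\tau$ and the derivatives of the $q_\tau$ of positive order.

Put $y_a\triangleq e^{g_a(u)+\theta_a}$, so that $\pi_\tau=y^{\kappa_\tau}/\sum_{\tau'}y^{\kappa_{\tau'}}$. For a large enough integer $E$,
$$\Big(\sum_\tau y^{\kappa_\tau}\Big)^E H(J^r\ell_\theta(u))=\sum_\kappa R_\kappa(u)\,y^\kappa,\tag{2}$$
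where the sum is finite and the $R_\kappa$ are rational, analytic on $U$, and do not depend on $\theta$. At $\theta=0$ the right side vanishes on an open set, and hence on $U$. By Proposition 2, every $R_\kappa$ is zero. So (2) vanishes for every $\theta$. The consequence follows from Proposition 1. ∎

We now give a coding for the changepoint model. For the $D$ pairs $(i,j)$ with $1\le i<m$ and $i<j\le n-m+i$, let
$$\kappa_{\tau,ij}\triangleq\mathbb 1[\tau_i\ge j],\qquad g_{ij}\triangleq\log\frac{\mathcal N(x_j\mid\mu_i,1/\lambda_i)\,w_j}{\mathcal N(x_j\mid\mu_{i+1},1/\lambda_{i+1})\,w_{j-1}}.$$
Let $q_*\triangleq q_{\tau^\circ}$ for $\tau^\circ\triangleq(0,1,\dots,m-1,n)$. The $e^{g_{ij}}$ are the ratios in Proposition 3 of Lim et al. Call $x$ *generic* if its entries are linearly independent over $\mathbb Q$. Almost every $x$ is generic.

**Proposition 4.** *We have $q_\tau=q_*+\langle\kappa_\tau,g\rangle$, and the $\kappa_\tau$ affinely span $\mathbb R^D$. The $D+1$ functions $q_*,g_{ij}$ are independent as functions of $(x,\mu)$, and also as functions of $\mu$ for each generic $x$.*

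*Proof.* Moving $\tau_i$ from $j-1$ to $j$ adds $g_{ij}$ to $q_\tau$ and the $(i,j)$-th unit vector to $\kappa_\tau$. Every $\tau$ is reached from $\tau^\circ$ by such moves within $\mathcal T$, and every pair $(i,j)$ occurs in some move. This proves the first sentence.

Consider a non-trivial integer combination $\kappa_0q_*+\langle\kappa,g\rangle$, which is a polynomial, and let $x$ be generic. If $\kappa_0\neq0$, the coefficient of $\mu_1$ is $\lambda_1(\kappa_0x_1+\sum_{j\ge2}\kappa_{1j}x_j)\ne0$. Otherwise, take the least $i$ with some $\kappa_{ij}\ne0$. The coefficient of $\mu_i$ is then $\lambda_i\sum_j\kappa_{ij}x_j\ne0$. In both cases the polynomial is not constant, so its exponential is not rational. ∎

**Theorem 5.** *A circuit with inputs $(x,\mu)$ has size at least $D/k$ if it computes $\nabla_\mu\ell$ locally, and at least $D/c_2$ if it computes $\ell$ locally.*

For binary primitives, these bounds are $D/2$ and $D/5$.

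*Proof.* Let $M_\theta(x,\mu)$ be the matrix with entries
$$\partial_{\mu_i}\partial_{x_j}\ell_\theta=\mathbb E_\pi[\partial_{\mu_i}\partial_{x_j}q_\tau]+\operatorname{Cov}_\pi(\partial_{\mu_i}q_\tau,\partial_{x_j}q_\tau).$$
All first derivatives of $q_\tau$ vanish at $(x,\mu)=(0,0)$. Hence $M_\theta(0,0)_{ij}=\lambda_i\,\pi(I_j=i)$. As $I_j\le i$ is equivalent to $\tau_i\ge j$,
$$\sum_{i'\le i}M_\theta(0,0)_{i'j}/\lambda_{i'}=\mathbb E_\pi[\kappa_{\tau,ij}].$$
By (1) and Proposition 4, the map $\theta\mapsto M_\theta(0,0)$ has rank $D$. So we can select $D$ entries, forming a vector $\widehat M_\theta$, such that the analytic function
$$\Delta(x)\triangleq\det\partial_\theta\widehat M_\theta(x,0)\big|_{\theta=0}\quad\text{satisfies}\quad\Delta(0)\ne0.\tag{3}$$

The entries of $\widehat M_0$ are first derivatives of $\nabla_\mu\ell$ and second derivatives of $\ell$. Suppose that a circuit is smaller than claimed. By Proposition 1, some non-zero polynomial $H$ satisfies $H(\widehat M_0(x,\mu))=0$ on an open set. Theorem 3 gives $H(\widehat M_\theta(0,0))=0$ for every $\theta$. By (3), these vectors cover an open subset of $\mathbb R^D$, so $H=0$, a contradiction. ∎

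For the usual primitives, we can count the transcendental operations exactly.

**Theorem 6.** *Fix a generic $x$. Among circuits over $+,-,\times,\div,\exp,\log$ that compute $\mu\mapsto L(x,\mu)$ locally, the minimum number of $\exp$ and $\log$ gates is $D+1$. This number is attained by a circuit of size $O(D)$ that works for all $(x,\mu)$.*

*Proof.* Suppose that a circuit has $t$ such gates, and work on a ball where it equals $L$. Let $V$ be the field generated by their outputs over the rational functions of $\mu$. It contains every gate value, and by induction on the gates it is closed under differentiation.

Since $L\in V$, Propositions 2 and 4 give $e^{q_\tau}\in V$ for all $\tau$. So $V$ contains $e^{q_*}$ and, by taking ratios, every $e^{g_{ij}}$. By the same propositions, these $D+1$ functions are algebraically independent over the rational functions. The transcendence degree of $V$ is at most $t$, so $t\ge D+1$.

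The algorithm of Lim et al. attains the bound when each ratio that it needs is computed by one exponential. For completeness, here is an equivalent recursion. For $1\le i<m$ and $i\le j\le n-m+i$, put
$$Y_{ij}\triangleq\prod_{l=i+1}^je^{g_{il}},\qquad A_{ij}\triangleq A_{i,j-1}+Y_{ij}A_{i-1,j-1},$$
with $A_{0j}\triangleq1$ and $A_{i,i-1}\triangleq0$. Then $L=e^{q_*}A_{m-1,n-1}$. The $Y_{ij}$ are running products, so the size is $O(D+n)=O(D)$. ∎

Some condition on $x$ is needed here. For integer data, $O(m)$ exponentials suffice, because the remaining ones are constant multiples of products of their powers.

### 2.1 Preprocessing of the data

We now let the wiring and the constants depend on $x$ in an arbitrary way, which need not be continuous or computable. Only the work done after $\mu$ arrives is charged.

**Theorem 7.** *Fix a countable set of primitives. For almost every $x$, the bounds of Theorem 5 hold for all circuits over these primitives that have input $\mu$ and compute $\nabla_\mu\ell(x,\cdot)$ or $\ell(x,\cdot)$ locally.*

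In particular, the bounds hold with probability one for data drawn from the model.

*Proof.* Let $(f,r)$ be $(\nabla_\mu\ell,1)$ or $(\ell,2)$. Replace the constants of a circuit by new inputs $\eta\in\mathbb R^p$, and write $G(\eta,\mu)$ for its output. There are countably many resulting circuits, and countably many closed balls $B\subset\mathbb R^m$ with rational centre and positive rational radius. Fix one such circuit, of size $s<D/c_r$, and one such ball.

The set $\Omega$ of those $\eta$ for which $G(\eta,\cdot)$ is defined on all of $B$ is open. Let
$$\mathcal M\triangleq\{(x,\eta)\in\mathbb R^n\times\Omega\;:\;G(\eta,\mu)=f(x,\mu)\text{ for all }\mu\in B\}.$$
It suffices to show that $\mathcal M$ projects to a null set of data.

The set $\mathcal M$ is the common zero set of a family of smooth functions of $(x,\eta)$, namely the components of $G(\eta,\mu)-f(x,\mu)$ for $\mu\in B$. For $\omega\in\mathcal M$, let $T_\omega$ be the common kernel of their differentials, and let $d(\omega)$ be its codimension. Call $\omega$ *regular* if $T_\omega$ projects onto $\mathbb R^n$.

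We first treat the points that are not regular. Fix $d$. Given $\omega$ with $d(\omega)=d$, choose $d$ functions in the family whose differentials are linearly independent at $\omega$. In a neighbourhood of $\omega$, their zero set is a smooth manifold containing all nearby points of $\mathcal M$. At each such point $\omega'$ with $d(\omega')=d$, its tangent space is $T_{\omega'}$. If $\omega'$ is not regular, it is therefore a critical point of the projection from this manifold to $\mathbb R^n$. By Sard's theorem, the critical values form a null set. Countably many of these neighbourhoods cover $\{\omega:d(\omega)=d\}$, and there are finitely many values of $d$. So the non-regular points project to a null set.

Now let $(x,\eta)$ be regular, with $x$ generic. There are vectors $b_1,\dots,b_n\in\mathbb R^p$ such that
$$\partial_{x_j}f(x,\mu)=\langle b_j,\nabla_\eta\rangle\,G(\eta,\mu)\qquad\text{for all }\mu\in B.$$
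If $f=\ell$, differentiate this identity once more in $\mu$. In both cases, $\widehat M_0(x,\mu)$ is a linear function of $J^rG(\eta,\mu)$ on the interior of $B$, with coefficients that do not depend on $\mu$. Since $c_rs<D$, Proposition 1 gives a non-zero polynomial $H$ with $H(\widehat M_0(x,\mu))=0$ there.

Write identity (2) for this $H$. Its coefficients $R_\kappa$ are polynomials in $(x,\mu)$. With our $x$ held fixed, Propositions 2 and 4 show that $R_\kappa(x,\cdot)=0$ for every $\kappa$. Hence $H(\widehat M_\theta(x,0))=0$ for all $\theta$, which forces $\Delta(x)=0$. By (3), the zero set of $\Delta$ is null. So is the set of non-generic $x$. ∎

One could go further and let the primitives themselves depend on the data. This models exact, precomputed tables of arbitrary smooth functions of $k$ variables. For $m\le k$ a single table suffices. When $m$ grows like a power of $n$, tables save only a constant factor.

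**Theorem 8.** *Let $h\triangleq\lfloor m/2\rfloor$ and $N\triangleq\lfloor(n-m)/2\rfloor\ge1$, and let $r\ge1$ satisfy $\binom{h+r-1}{h}\ge N$. For almost every $x$, every circuit that computes $\ell(x,\cdot)$ locally has size at least $((m-h)N-1)/c_r$.*

If $m\ge n^\varepsilon$ for a fixed $\varepsilon>0$ and $n$ is large, we can take $r=1+\lceil2/\varepsilon\rceil$, and the bound is $\Omega(D)$. The proof is in the Appendix.

## 3 Marginalising Further Latent Variables

To learn model parameters, one would like to integrate out the continuous latent variables as well. We consider two cases in which this integration is easy for each fixed $\tau$. The prior on $\mathcal T$ is now uniform.

In the first case, $\lambda_i=1$ and the means are independent with $\mu_i\sim\mathcal N(0,v_i)$. The task is to compute $\ell=\log P(x\mid v)$ from the inputs $(x,v)$. Recursions of the kind used by Fearnhead (2006) do this in time quadratic in $n$. That dependence is necessary as soon as $m\ge3$.

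**Theorem 9.** *Let $D'\triangleq(m-2)\binom{n-m+1}{2}+n-m$. A circuit that computes $\log P(x\mid v)$ locally has size at least $D'/c_3$, and size $O(D')$ suffices.*

*Proof.* Put $S_j\triangleq x_1+\dots+x_j$. For each triple with $(\tau_{i-1},\tau_i)=(a,b)$ for some $\tau$, let
$$\kappa_{\tau,iab}\triangleq\mathbb 1[(\tau_{i-1},\tau_i)=(a,b)],\qquad g_{iab}\triangleq\frac{v_i(S_b-S_a)^2}{2(1+(b-a)v_i)}-\frac12\log(1+(b-a)v_i).$$
Gaussian integration gives $\log P(x,\tau\mid v)=q_*+\langle\kappa_\tau,g\rangle$, where $q_*$ is a constant minus $\|x\|^2/2$. These functions are admissible on $U\triangleq\mathbb R^n\times(-1/n,\infty)^m$.

To check independence, suppose that $e^{\langle\kappa,g\rangle}$ is rational. Then the quadratic form in $x$ in its exponent vanishes for almost every $v$, and by continuity for every $v$. Taking $v$ to be the $i$-th unit vector gives
$$\sum_{a<b}\frac{\kappa_{iab}(S_b-S_a)^2}{1+b-a}=0.$$
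The coefficient of $S_aS_b$ gives $\kappa_{iab}=0$ for $a\ge1$. The coefficient of $S_b^2$ then gives $\kappa_{i0b}=0$. So we have a coding.

The first $x$-derivatives of $g$ vanish at $x=0$. At that point, for $j\le l$,
$$\partial_{x_j}\partial_{x_l}(\ell_\theta-q_*)=\mathbb E_\pi\Big[\sum_i\frac{v_i}{1+n_iv_i}\,\mathbb 1[I_j=I_l=i]\Big].$$
Differentiating at $v=0$ yields
$$\partial_{v_i}\partial_{x_j}\partial_{x_l}\ell_\theta(0,0)=\pi(\tau_{i-1}<j,\ \tau_i\ge l).$$
Taking differences in $j$ and $l$ recovers $\mathbb E_\pi[\kappa_\tau]$ as a linear function of these third derivatives. By (1) and Theorem 3, for a circuit of size $s$, the number $c_3s$ is at least the dimension of the affine hull of the $\kappa_\tau$.

The $\kappa_\tau$ are the incidence vectors of the source-to-sink paths in an acyclic graph whose vertices are the possible pairs $(i,\tau_i)$. With $p\triangleq n-m+1$, this graph has $(m-1)p+2$ vertices and $2p+(m-2)p(p+1)/2$ edges. Every edge lies on such a path, so the affine hull is the space of signed unit flows. Its dimension is the number of edges minus the number of vertices plus one, which is $D'$.

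For the upper bound, compute the $S_j$ and sum over the paths by dynamic programming. This takes $O(1)$ gates for each of the $O(D')$ edges. ∎

The second case needs derivatives of higher order. Given a coding, call $F\subseteq\mathcal T$ *isolable* if every positive weighting of $F$, extended by zero to $\mathcal T$, is a limit of positive multiples of vectors $(e^{\langle\kappa_\tau,\theta\rangle})_{\tau\in\mathcal T}$.

**Proposition 10.** *Let $F$ be isolable. Suppose that the degree-$r$ Taylor polynomials of the $e^{q_\tau}$, $\tau\in F$, are linearly independent at some $u\in U$. Then a circuit that computes $\ell$ locally has size at least $(|F|-1)/c_r$.*

*Proof.* Let $Z_\rho\triangleq\sum_{\tau\in F}\rho_\tau e^{q_\tau}$, where $\rho$ ranges over the positive weightings with $Z_\rho(u)=1$. Each $J^r\log Z_\rho(u)$ is a limit of vectors $J^r\ell_\theta(u)$. The Taylor polynomial of $Z_\rho$ at $u$ is a polynomial function of $J^r\log Z_\rho(u)$, and it is an injective affine function of $\rho$. So the map $\rho\mapsto J^r\log Z_\rho(u)$ has rank $|F|-1$. Apply Theorem 3. ∎

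We check the hypothesis by comparing leading terms.

> $(*)$ Suppose that each column $\alpha$ of a matrix consists of polynomials in $x$ of degree at most $|\alpha|$. If the matrix of their homogeneous parts of degree $|\alpha|$ has full row rank at one $x$, then the original matrix has full row rank at almost every $x$.

This holds because each minor of the second matrix is a homogeneous part of the corresponding minor of the first.

Consider now a scalar random walk observed with a precision that changes between segments:
$$\zeta_0\sim\mathcal N(0,1),\qquad\zeta_j\sim\mathcal N(\zeta_{j-1},\nu),\qquad x_j\sim\mathcal N(\zeta_j,1/\lambda_{I_j}).$$
This model belongs to the class in §3 of Lim et al. Their algorithm marginalises $\tau$ given $\zeta$, and the Kalman filter marginalises $\zeta$ given $\tau$. Doing both is essentially as costly as enumeration.

**Theorem 11.** *A circuit with inputs $(x,\lambda,\nu)$ that computes $\log P(x\mid\lambda,\nu)$ locally has size at least $\big(\binom{n-1}{m-1}-1\big)/m^k$. Size $O\big(m\binom{n-1}{m-1}+mn^2\big)$ suffices.*

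The cost is thus $\Theta(n^{m-1})$ for fixed $m\ge3$, and $2^{n-O(\log n)}$ gates are needed for $m=\lceil n/2\rceil$.

*Proof.* Given $\tau$, the data are centred Gaussian with covariance
$$\Sigma_\tau=\mathbf 1\mathbf 1^\top+\nu\,(\min(j,l))_{j,l}+\operatorname{diag}(1/\lambda_{I_j}).$$
Let $U$ be the set of $(x,\lambda,\nu)$ with $\lambda\in\mathbb R_+^m$ for which every $\Sigma_\tau$ is positive definite. It is open, includes all such points with $\nu\ge0$, and is preserved when $\nu$ increases. So it is connected. The functions $q_\tau\triangleq\log P(x,\tau\mid\lambda,\nu)$ extend to admissible functions on $U$.

We claim that the $q_\tau$ are themselves independent. If $\exp(\sum_\tau a_\tau q_\tau)$ is rational for integers $a_\tau$, then, as before, $\sum_\tau a_\tau\Sigma_\tau^{-1}=0$ identically. At $\nu=0$, the Sherman–Morrison formula gives
$$(\Sigma_\tau^{-1})_{1n}=-\frac{\lambda_1\lambda_m}{1+\sum_in_i\lambda_i}.$$
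Different $\tau$ give poles on different hyperplanes, so every $a_\tau$ is zero. Hence we have a coding with $q_*=0$, $g=(q_\tau)$ and unit vectors $\kappa_\tau$. For this coding, $\mathcal T$ is isolable.

For a multi-index $\alpha$, the function $e^{-q_\tau}\partial_x^\alpha e^{q_\tau}$ is a polynomial in $x$ with leading part $(-\Sigma_\tau^{-1}x)^\alpha$. By $(*)$, Proposition 10 applies with $r=m-1$ if, at some point of $U$, polynomials of degree at most $m-1$ interpolate arbitrary values on the points $\Sigma_\tau^{-1}x$.

Take $x=\mathbf 1$, $\nu=1$ and $\lambda_i=\varepsilon i$. As $\varepsilon\to0$, the vector $\varepsilon^{-1}\Sigma_\tau^{-1}x$ tends to $(I_1,\dots,I_n)$. The polynomial
$$\xi\mapsto\prod_{i=1}^{m-1}(\xi_{\tau_i+1}-\xi_{\tau_i})$$
equals $1$ at the limit vector of $\tau$ and $0$ at that of every other element of $\mathcal T$. The evaluation matrix of these polynomials therefore tends to the identity, and is invertible for small $\varepsilon$. The lower bound follows from $|\mathcal T|=\binom{n-1}{m-1}$ and $c_{m-1}\le m^k$.

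For the upper bound, consider the density of $(x_{a+1:b},\zeta_b)$ given $\zeta_a$ when these steps lie in segment $i$. It is the exponential of a quadratic in $(\zeta_a,\zeta_b)$, and two such kernels compose in $O(1)$ gates. All of them can be tabulated in $O(mn^2)$ gates, after which each $\tau$ costs $O(m)$. ∎

## 4 Role of the Assumptions

We return to the model of §2 and consider two questions.

- Q1 (Smoothness): Does the lower bound hold for primitives that are only continuous?
- Q2 (Exactness): Can an approximate algorithm be polynomially faster on all inputs?

**Result for Q1.** Theorem 5 holds even if the circuit is correct only on a set of positive measure. Indeed, smooth functions that agree on a set have equal derivatives almost everywhere on it, and the analytic function (2) vanishes identically if it vanishes on a set of positive measure. With continuous primitives, this form of the theorem fails, by a folklore construction.

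**Proposition 12.** *For every bounded box of inputs and every $\varepsilon>0$, a circuit of $n+m$ continuous gates of arity at most two equals $\ell$ on all but an $\varepsilon$-fraction of the box.*

*Proof.* Choose a product of Cantor sets that fills all but an $\varepsilon$-fraction of the box. A product of two Cantor sets is homeomorphic to a Cantor set in $\mathbb R$, so $n+m-1$ binary gates embed the whole product in $\mathbb R$. A last gate inverts the embedding and applies $\ell$. Extend each gate continuously by Tietze's theorem. ∎

**Result for Q2.** The proofs in §2 and §3 say nothing about approximation. For that we have only a conditional, worst-case bound, based on the Strong Exponential Time Hypothesis (SETH).

We use the following result of Williams (2005) and Bringmann and Künnemann (2015), as stated by Backurs and Indyk (2016, §2). Let $\alpha\in(0,1]$ and $\delta>0$. Consider sets $A,B\subseteq\{0,1\}^d$ with $|B|=N$, $|A|=M=\Theta(N^\alpha)$ and $d=\Theta(\log^2N)$. Under SETH, no algorithm decides in time $O((MN)^{1-\delta})$ whether some $a\in A$ and $b\in B$ are orthogonal.

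**Theorem 13.** *Assume SETH, and fix $\alpha\in(0,1]$, $\delta>0$ and $C\in\mathbb N$. No $O((mn)^{1-\delta})$-time algorithm approximates $\ell$ with additive error $n^C$. This holds even for $m=n^{\alpha+o(1)}$, data in $\{-1,1\}^n$, unit variances, the uniform prior, and integer means of $O(\log n)$ bits.*

*Proof.* Append a coordinate that is $1$ on $A$ and $0$ on $B$. Let $d$ be the new dimension and $e$ the unit vector of this coordinate.

Encode a vector $b$ by a spacer $-1$, a marker $(1,1,1,-1)$, and the pairs $(2b_l-1,1-2b_l)$ for $l\le d$. The data encode, in order, $M$ copies of $e$, the elements of $B$, and $M$ more copies of $e$. They end with one more spacer. The word $(1,1,1,-1)$ occurs only at the markers.

Put $\Gamma\triangleq n^C+n+8d+6$. The *block* of $a\in A$ consists of the means $4d\Gamma\cdot(1,1,1,-1)$, followed by the pairs $((2-a_l)\Gamma,2\Gamma)$ for $l\le d$. The vector $\mu$ lists all blocks, with a zero mean before each block and at the end. Thus $n=\Theta(Nd)$ and $m=\Theta(Md)$.

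Give $\tau$ the score $\sum_j(\mu_{I_j}x_j-\mu_{I_j}^2/2)$. Up to a known additive constant, $\ell$ lies between the best score minus $n$ and the best score. Zero means contribute nothing to a score. Let
$$\gamma_a\triangleq16d\Gamma+\Gamma\|a\|_1-\tfrac12\sum\mu_i^2,$$
where the sum is over the block of $a$.

If this block covers the marker and pairs of $b$, with one point per segment, it contributes $\gamma_a-2\Gamma\langle a,b\rangle$. In any placement, the first points of its segments contribute at most $\gamma_a+4d\Gamma$. A wrong sign in the marker lowers this bound by $8d\Gamma$. Each additional point contributes at most $\Gamma-\Gamma^2/2\le-(4d+2)\Gamma$. So every other placement contributes at most $\gamma_a-2\Gamma$.

Without an orthogonal pair, every score is therefore at most $\sum_a\gamma_a-2\Gamma M$. If $a$ and $b$ are orthogonal, place the block of $a$ on $b$ and all other blocks on copies of $e$. The spacers keep the zero-mean segments non-empty, and the score is $\sum_a\gamma_a-2\Gamma(M-1)$. Since $2\Gamma>n+2n^C$, the approximation distinguishes the two cases. ∎

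These instances have large means. The theorem does not exclude faster approximation on well-behaved inputs.

## 5 Related Work and Conclusion

**Related work.** The upper bound in §2 is due to Lim et al. (2020), and is related to the hidden Markov formulation of Chib (1998). Conditional lower bounds are known for Viterbi decoding (Backurs and Tzamos 2017) and for dynamic time warping (Abboud, Backurs and Vassilevska Williams 2015; Bringmann and Künnemann 2015). The vector gadgets and dummy vectors in Theorem 13 follow the pattern of the latter two papers. Lerner and Parr (2001) proved NP-hardness of inference in conditional linear-Gaussian networks. These results rest on complexity assumptions, but apply at finite precision.

The ingredients of our unconditional bounds have a long history. Counting operations by transcendence degree goes back to Motzkin and Belaga; see Bürgisser, Clausen and Shokrollahi (1997). The algebraic independence of exponentials is classical, and Ax (1971) proves a much stronger form. The closest precedent for Theorem 6 is the quadratic bound of Shamos and Yuval (1976) on the number of square roots needed for the mean distance between points in the plane.

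Counting Taylor coefficients to rule out superpositions belongs to the study of Hilbert's thirteenth problem, where Ostrowski (1920) and Vitushkin (1954) proved non-representability results. Mount and Reiter (2002) study networks of smooth gates as a model of computation. Our proofs combine coefficient counting with tilts of the prior. This gives tight size bounds for explicit likelihoods, whichever smooth primitives are used.

Baur and Strassen (1983) used differentiation to prove bounds of order $N\log N$ for arithmetic circuits with $N$ inputs. Recently, Saha et al. (2026) used it to extract exponentials from circuits with $\exp$ and $\log$ gates that evaluate transformers. Their circuit bound passes through matrix multiplication, and is polynomially larger than the input size only if the matrix multiplication exponent exceeds two. Our bounds depend on transcendence, and imply nothing new for polynomials or Boolean functions.

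**Conclusion.** We proved that exact differentiable marginalisation of Gaussian changepoints costs $\Theta(m(n-m))$ operations, even after the data have been preprocessed. The algorithm of Lim et al. can therefore be improved by at most a constant factor in this model when $m\le n/2$. Marginalising the segment means as well costs a further factor of $n-m$ when $m\ge3$, and marginalising a linear-Gaussian state restores the cost of enumeration. We leave open the optimal size with data-dependent primitives when $k<m=n^{o(1)}$.

## A Appendix

### A.1 Proof of Theorem 8

For generic $x$, we apply Proposition 10 with the input $\mu$ and the coding of Proposition 4.

Describe $\tau$ by its offsets $d_i\triangleq\tau_i-i$, which satisfy $0\le d_1\le\dots\le d_{m-1}\le n-m$. The entries of $\kappa_\tau$ are the indicators $\mathbb 1[d_i\ge t]$ for $1\le t\le n-m$. For $t\in\{1,3,\dots,2N-1\}$ and $h\le a\le m-1$, let $\tau(t,a)$ have offsets $d_i=t$ for $i\le a$ and $d_i=t+1$ for $i>a$. These sequences form a set $F$ of size $(m-h)N$.

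*The set $F$ is isolable.* The quantity
$$\varphi(\tau)\triangleq\sum_{\substack{1\le t\le n-m\\ t\text{ odd}}}\big(\mathbb 1[d_{m-1}\ge t]-\mathbb 1[d_1\ge t]\big)$$
is non-negative and linear in $\kappa_\tau$. It vanishes exactly when all offsets are equal, or when $d_1$ is odd and $d_{m-1}=d_1+1$. Its zero set $F_0$ contains $F$ and is totally ordered by coordinatewise comparison. The $\kappa_\tau$ for $\tau\in F_0$ are thus distinct nested $0/1$ vectors, and so are affinely independent.

Hence $\theta$ can be chosen to make $e^{\langle\kappa_\tau,\theta\rangle}$ proportional on $F_0$ to any given positive weighting. Multiplying by $e^{-\beta\varphi(\tau)}$ is a further tilt. As $\beta\to\infty$, it removes all weight outside $F_0$. Finally, let the weights on $F_0\setminus F$ tend to zero.

*The Taylor polynomials are independent.* Let $X_i(\tau)\triangleq S_{\tau_i}-S_{\tau_{i-1}}$, where $S_j=x_1+\dots+x_j$. As a function of $\mu$, the term $e^{q_\tau}$ is a positive multiple of
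$$\exp\Big(\sum_i\lambda_i\big(\mu_iX_i(\tau)-n_i\mu_i^2/2\big)\Big).$$
The coefficient of $\mu^\alpha$ in this expression is a polynomial in $x$ with leading part $\lambda^\alpha X(\tau)^\alpha/\alpha!$. By $(*)$, it suffices to find one $x$ for which every function on $F$ is a polynomial of degree at most $r$ in $X(\tau)$. Note that each $S_{\tau_i}$ is linear in $X(\tau)$.

Let $p_1,\dots,p_h$ be distinct primes, and choose $x$ so that $S_j=\sum_{b=1}^hp_b^j$ for $j\ge1$. On $\tau(t,a)$, we have
$$S_{\tau_i}=\sum_{b=1}^hp_b^i\,p_b^t\qquad(1\le i\le h).$$
The matrix $(p_b^i)$ is invertible, so each $p_b^t$ is linear in $X(\tau)$ on $F$. Monomials of degree at most $r-1$ in these quantities give the functions $t\mapsto z^t$ for $\binom{h+r-1}{h}\ge N$ distinct positive bases $z$. By the Vandermonde determinant, they span all functions of $t\in\{1,3,\dots,2N-1\}$.

For $h<i\le m-1$, we have
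$$S_{\tau_i}=S_{t+i}+x_{t+i+1}\mathbb 1[a<i],\qquad x_{t+i+1}>0.$$
For each fixed $t$, these linear functions and the constant $1$ span all functions of $a$. Multiplying them by the indicator of that $t$, which has degree at most $r-1$, and summing over $t$ gives every function on $F$.

The Taylor polynomials at $\mu=0$ are therefore linearly independent for almost every $x$, and Proposition 10 gives the bound. ∎
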